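# Quadrature in interior point methods for state constrained elliptic control: sharp error bounds and the loss of half an order

Claude

*Autonomous unpublished manuscript*

**Abstract** Hinze and Schiela proved that numerical integration of the barrier term adds at most $O(\sqrt\mu)$ to the finite element error of the central path, provided that the discrete state is feasible. We determine how far this can be improved for distributed control of a Neumann problem on the unit square, with linear elements on quasi-uniform meshes and positive symmetric quadrature rules. For a barrier of order $k$ and rules containing the vertices, $\sqrt\mu$ can be replaced by $\sqrt{\mu h^{1/k}}$. For every rule the error is $O(\sqrt h)$ uniformly in $\mu$, without a feasibility assumption. An example with affine data on slightly non-uniform meshes attains the first bound in an explicit range of $\mu$. For small $\mu$ it attains the second bound for every fixed rule with only interior nodes, whatever its degree of exactness. For the logarithmic barrier and one rule used on all elements, a $\mu$-uniform order above $1/2$ requires $c|\log h|^2$ nodes per element in this example, while $C|\log h|^4$ nodes restore the order $1-\varepsilon$ of exact integration.

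**Keywords** Elliptic optimal control · State constraints · Interior point method · Quadrature · Lower bounds

## 1 Introduction and main results

Let $\Omega\subset\mathbb R^d$ $(d=2,3)$ be a convex polytope, and denote by $(\cdot,\cdot)$ and $\|\cdot\|$ the inner product and norm of $L^2(\Omega)$. For $f\in L^2(\Omega)$ let $\mathcal Gf\in H^2(\Omega)$ be the solution of $-\Delta y+y=f$, $\partial_ny=0$. Given $\alpha>0$, $y_0\in L^2(\Omega)$ and $\bar y\in W^{2,\infty}(\Omega)$, we consider

$$\min_{w\in L^2(\Omega)}J(w)=\frac12\|\mathcal Gw-y_0\|^2+\frac\alpha2\|w\|^2\quad\text{subject to }\mathcal Gw\le\bar y. \tag{1.1}$$

Its solution is $u$, with state $y$. For $0<\mu\le1$, the barrier function of order $k\ge1$ is

$$\varphi(t)=-\mu\log t\quad(k=1),\qquad \varphi(t)=\frac{\mu^k}{(k-1)t^{k-1}}\quad(k>1),$$

with $\varphi(t)=\infty$ for $t\le0$. The central path consists of the minimizers $u^\mu$ of $J(w)+\int_\Omega\varphi(\bar y-\mathcal Gw)$, with states $y^\mu$.

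Let $V_h$ be the space of linear finite elements on a quasi-uniform triangulation of mesh size $h$, and let $\mathcal G_h$ be the Galerkin approximation of $\mathcal G$.

**Definition 1.1** A *rule* consists of $m$ nodes in a simplex and positive weights $\omega_i$ with sum one, and is invariant under permutations of the barycentric coordinates. It is *open* if all nodes are interior, and *closed* otherwise. With $x_{T,i}$ the nodes in the element $T$, we write
$$Q_T[f]=|T|\sum_i\omega_if(x_{T,i}),\qquad Q_h=\sum_TQ_T.$$

By symmetry, every rule integrates affine functions exactly. The trapezoidal rule is closed. The centroid rule and symmetric Gauss rules with interior nodes are open. The discrete control $u_h^\mu$, with state $y_h^\mu=\mathcal G_hu_h^\mu$, solves

$$\min_{w\in L^2(\Omega)}\frac12\|\mathcal G_hw-y_0\|^2+\frac\alpha2\|w\|^2+Q_h[\varphi(\bar y-\mathcal G_hw)]. \tag{1.2}$$

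Put
$$\eta=\|(\mathcal G-\mathcal G_h)u^\mu\|_\infty+\|(\mathcal G-\mathcal G_h)u_h^\mu\|_\infty .$$
If the barrier is integrated exactly, the control error is at most $C\sqrt\eta$ [4, Theorem 3.3]. On the unit square this is $O(h^{1-\varepsilon})$, uniformly in $\mu$. With quadrature, [4, Theorem 3.6] gives

$$\|u^\mu-u_h^\mu\|\le C\sqrt{\eta+\mu},\qquad\text{provided that }y_h^\mu\le\bar y\text{ in }\Omega. \tag{1.3}$$

This bound does not tend to zero with $h$ for fixed $\mu$, and its hypothesis is not known in advance for open rules. We ask whether the term $\mu$ and the feasibility hypothesis are needed.

After preliminaries in Sect. 2, we show in Sect. 3 that $\mu$ in (1.3) can be replaced by $\mu h^{1/k}$, up to a term which is $O(h^2)$ when the discrete controls are bounded above. In Sect. 4 we deduce for $\Omega=(0,1)^2$ the a-priori bounds

$$\|u^\mu-u_h^\mu\|\le C\begin{cases}\sqrt h&\text{for every rule},\\ h^{1-\varepsilon}+\sqrt{\mu h^{1/k}}&\text{if the vertices are nodes},\\ h^{1-\varepsilon}&\text{for every rule, if }\partial_n\bar y\ge0\text{ on }\partial\Omega.\end{cases}$$

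Section 5 contains our main results, the lower bounds. We take $\alpha=1$, $y_0=1$, $\bar y=x_2$ on the unit square, and uniform meshes in which some boundary cells are split once. Let

$$\mu_h=|\log h|^{-1}\quad(k=1),\qquad \mu_h=h^{1-1/k}\quad(k>1). \tag{1.4}$$

For small $h$ and suitable meshes of this kind we prove the following.

- Every fixed open rule has error at least $c\sqrt h$ for all $\mu\le c\mu_h$. Hence (1.3) is false without feasibility, however high the degree of exactness of the rule.
- Every fixed closed rule has error at least $c\sqrt{\mu h^{1/k}}$ when $\mu\le c\mu_h$ and $\mu h^{1/k}\ge h^{2-\varepsilon}$. Hence our replacement for $\mu$ is optimal in this range.
- For $k=1$, every rule with $m\le c|\log h|^2$ nodes, even if chosen in dependence on $h$, satisfies
$$\sup_{0<\mu\le1}\|u^\mu-u_h^\mu\|\ge c\,\frac{\sqrt h}{|\log h|}\,e^{-C\sqrt m}.$$

Section 6 draws the consequences for the coupling of $\mu$ and $h$.

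We close the introduction with earlier work. The closest result is (1.3), which allows arbitrary positive weights of bounded sum. We know of no earlier improvement of it and of no lower bound. Our upper bounds start from the comparison of optimality systems in [4], which builds on Deckelnick and Hinze [2], and from the barrier theory of Schiela [9]. Casas, Mateos and Vexler [1] improved the error estimates for problems without a barrier. Quadrature in penalty-barrier methods for ordinary differential equations is treated by Neuenhofen and Kerrigan [6], and a barrier discretization of the Signorini problem by Hansbo and Larson [3]. We borrow three classical devices: Moser's test function [5] in Lemma 3.2, geometrically graded quadrature (see [10]) in Corollary 4.3, and Newman's estimate for Blaschke products [7] in Lemma 5.4.

## 2 The regularized problem and its discretization

Constants may depend on the data, on $k$, on the quasi-uniformity of the mesh, and on exponents $\varepsilon\in(0,1)$ and $p$ where these occur. They never depend on $h$ or $\mu$. They depend on the rule only in Theorem 5.3 and Corollary 6.1.

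We write $z=\bar y-y^\mu$ and $z_h=\bar y-y_h^\mu$ for the gaps, $\tilde y=\mathcal Gu_h^\mu$, and $\beta(t)=-\varphi'(t)=(\mu/t)^k$. Then

$$t\beta(t)=\mu\,\beta(t)^{1-1/k},\qquad \varphi''(t)=k\beta(t)/t. \tag{2.1}$$

The following facts are taken from [9] and [4, Sects. 1, 2]. The Slater condition needed there holds because $\mathcal G1=1$. There is a measure $\lambda^\mu=\beta(z)\,dx+\lambda_s$, with $\lambda_s\ge0$ concentrated on $\{z=0\}$, such that

$$\alpha(u^\mu,f)+(y^\mu-y_0,\mathcal Gf)+\langle\lambda^\mu,\mathcal Gf\rangle=0\qquad\forall f\in L^2(\Omega). \tag{2.2}$$

The same equation holds for $u,y$ with a measure $\lambda\ge0$ concentrated on $\{y=\bar y\}$. Moreover,

$$\|u-u^\mu\|\le C\sqrt\mu. \tag{2.3}$$

Problem (1.2) is strictly convex and coercive. Its solution lies in $V_h$ and has $z_h>0$ at all quadrature nodes. With $\langle\lambda_h^\mu,v\rangle=Q_h[\beta(z_h)v]$ it satisfies

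$$\alpha(u_h^\mu,f)+(y_h^\mu-y_0,\mathcal G_hf)+\langle\lambda_h^\mu,\mathcal G_hf\rangle=0\qquad\forall f\in L^2(\Omega). \tag{2.4}$$

By the implicit function theorem it depends continuously on $\mu>0$. We denote the total mass of a measure by $\|\cdot\|_{\mathcal M}$.

**Lemma 2.1** *We have $\|u^\mu\|+\|u_h^\mu\|+\|\lambda^\mu\|_{\mathcal M}+\|\lambda_h^\mu\|_{\mathcal M}\le C$, and $u^\mu\le C$ a.e. For every union $S$ of elements,*

$$\sum_{T\subset S}\Big(\int_Tz\beta(z)+Q_T[z_h\beta(z_h)]\Big)\le C\mu|S|^{1/k}. \tag{2.5}$$

*Proof* By (2.1) and Hölder's inequality,
$$\sum_{T\subset S}Q_T[z_h\beta(z_h)]\le\mu|S|^{1/k}\|\lambda_h^\mu\|_{\mathcal M}^{1-1/k}.$$
Let $\hat u$ be the constant $\min\bar y-1$. Then $\mathcal G_h\hat u=\hat u$ and $y_h^\mu-\hat u\ge1-z_h$. Taking $f=u_h^\mu-\hat u$ in (2.4) gives
$$\alpha(u_h^\mu,u_h^\mu-\hat u)+(y_h^\mu-y_0,y_h^\mu-\hat u)+\|\lambda_h^\mu\|_{\mathcal M}\le|\Omega|^{1/k}\|\lambda_h^\mu\|_{\mathcal M}^{1-1/k}.$$
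This proves the discrete assertions, and (2.2) is treated in the same way. Finally, $f\ge0$ implies $\mathcal Gf\ge0$. Hence (2.2) yields $\alpha u^\mu\le\mathcal G(y_0-y^\mu)\le C$. □

## 3 Error analysis for inexact quadrature

Besides $\eta$ we use the quantities
$$\nu=\|(y_h^\mu-\bar y)_+\|_\infty,\qquad K=1+\|(u_h^\mu)_+\|_\infty,\qquad o_h=\max_T\big(\operatorname{osc}_Tz+\operatorname{osc}_Tz_h\big).$$
Every element contains a node, so $\nu\le o_h$.

**Lemma 3.1** *Let $t>\nu$ and let $S$ be a union of elements. Then*
$$\alpha\|u^\mu-u_h^\mu\|^2\le C\big(\eta+t+\mu|S|^{1/k}\big)+\sum_{T\not\subset S}R_T(t),$$
*where*
$$R_T(t)=Q_T[\varphi(z+t)]-\int_T\varphi(z)+\int_T\varphi(z_h+t)-Q_T[\varphi(z_h)].$$

*Proof* Take $f=u^\mu-u_h^\mu$ in (2.2) and (2.4), and subtract. Both $\mathcal Gf$ and $\mathcal G_hf$ differ from $y^\mu-y_h^\mu=z_h-z$ by at most $\eta$. Lemma 2.1 therefore gives
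$$\alpha\|f\|^2\le C(\eta+t)+\langle\lambda^\mu,z-z_h-t\rangle+\langle\lambda_h^\mu,z_h-z-t\rangle .$$
The functions $z_h+t$ and $z+t$ are positive. Hence the contribution of $\lambda_s$ is non-positive, and that of the elements in $S$ is bounded by (2.5). On the other elements we use the convexity inequality $\beta(a)(a-b)\le\varphi(b)-\varphi(a)$. □

For positive $v\in V_h$ let $E_T(v)=Q_T[\varphi(v)]-\int_T\varphi(v)$. A one-sided bound for the Laplacian of the gap controls these errors away from the boundary.

**Lemma 3.2** *Let $s>0$, $w\in H^2(\Omega)$ and $v\in V_h$ satisfy*
$$w\ge2s,\qquad \Delta w\le sh^{-2},\qquad |v-w|\le s,$$
*and put $M=\sum_T|T|\min_T\beta(v)$. Then*
$$\sum_{\operatorname{dist}(T,\partial\Omega)\ge3h}|E_T(v)|\le C\big(sM+\mu h^{1/k}M^{1-1/k}\big).$$
*If $\Omega=(0,1)^d$ and $\partial_nw\ge0$, the sum over all elements is at most $CsM$.*

*Proof* Let $\operatorname{dist}(T,\partial\Omega)\ge h$ and $x\in T$. The function $w-s|\cdot-x|^2/(2dh^2)$ is superharmonic. So the mean of $w$ over the ball $B_h(x)$ is at most $w(x)+s$, and its mean over $T$ is at most $Cw(x)$. Moreover $w/2\le v\le2w$, and the maximum of a positive affine function on $T$ is at most $d+1$ times its mean. Thus all values of $v$ and $w$ on $T$ are comparable. In particular,

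$$\int_T\beta(w)\le C|T|\min_T\beta(v). \tag{3.1}$$

The rule is positive and exact for affine functions, so $|E_T(v)|\le|T|(\operatorname{osc}_Tv)^2\max_T\varphi''(v)$. Norm equivalence for affine functions and Poincaré's inequality give $|T|(\operatorname{osc}_Tv)^2\le C\int_T(h^2|\nabla w|^2+s^2)$. Since $s\varphi''(w)\le k\beta(w)$, we obtain

$$|E_T(v)|\le C\int_T\big(h^2\varphi''(w)|\nabla w|^2+s\beta(w)\big). \tag{3.2}$$

Let $0\le\zeta\le1$ vanish within distance $2h$ of $\partial\Omega$, equal one beyond distance $3h$, and satisfy $|\nabla\zeta|\le1/h$. Test $\Delta w\le sh^{-2}$ with $\zeta^2\beta(w)$. Young's inequality gives
$$h^2\int_\Omega\zeta^2\varphi''(w)|\nabla w|^2\le2s\int_\Omega\zeta^2\beta(w)+4\int_{\{\nabla\zeta\ne0\}}\frac{\beta(w)^2}{\varphi''(w)}.$$
By (2.1), the last integrand is $\mu\beta(w)^{1-1/k}/k$. It is integrated over a set of measure $O(h)$. Hölder's inequality, (3.1) and (3.2) prove the first assertion.

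In the second case, the even extension of $w$ satisfies $\Delta w\le sh^{-2}$ in $\mathbb R^d$ in the sense of distributions. So (3.1) and (3.2) hold for all elements. We may take $\zeta=1$, since the boundary term has the favourable sign. □

**Theorem 3.3** *For every rule,*

$$\|u^\mu-u_h^\mu\|^2\le C(\eta+o_h), \tag{3.3}$$

$$\|u^\mu-u_h^\mu\|^2\le C\big(\eta+Kh^2+\nu+\mu h^{1/k}\big). \tag{3.4}$$

*If $\Omega=(0,1)^d$ and $\partial_n\bar y\ge0$, the last term in (3.4) can be omitted.*

*Proof* For $t>o_h$ and any two points $x,x'$ of an element, $z(x)+t\ge z(x')$ and $z_h(x)+t\ge z_h(x')$. As $\varphi$ decreases, $R_T(t)\le0$. Lemma 3.1 with $S=\emptyset$ gives (3.3).

For (3.4), let $s=C_0(\eta+Kh^2+\nu)$, let $I_h$ be nodal interpolation, and set
$$\begin{aligned}w_1&=\bar y-y^\mu+2s,& v_1&=I_h\bar y-\mathcal G_hu^\mu+2s,\\ w_2&=\bar y-\tilde y+3s,& v_2&=I_h\bar y-y_h^\mu+3s.\end{aligned}$$
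Lemma 2.1 shows that $\Delta w_1=\Delta\bar y+u^\mu-y^\mu\le C$, and likewise $\Delta w_2\le CK$. For $C_0\ge1$ large enough, both pairs satisfy the hypotheses of Lemma 3.2, and
$$z\le v_1\le z+4s,\qquad z_h\le v_2\le z_h+4s.$$
These inequalities bound the two values of $M$ by $\|\lambda^\mu\|_{\mathcal M}$ and $\|\lambda_h^\mu\|_{\mathcal M}$. They also give

$$R_T(4s)\le E_T(v_1)-E_T(v_2). \tag{3.5}$$

Now apply Lemmas 3.1 and 3.2, with $t=4s$ and with $S$ the union of the elements at distance less than $3h$ from $\partial\Omega$. For the last assertion take $S=\emptyset$ and note that $\partial_nw_i=\partial_n\bar y$. □

## 4 A-priori error estimates on the unit square

From now on $\Omega=(0,1)^2$ and $h$ is small. For $1<p<\infty$ we have

$$\|\mathcal Gf\|_{W^{2,p}}\le C\|f\|_{L^p},\qquad \|(\mathcal G-\mathcal G_h)f\|_\infty\le Ch^{2-2/p}|\log h|\,\|f\|_{L^p}. \tag{4.1}$$

Indeed, even reflection of functions and meshes turns both into interior estimates. The first is then the Calderón–Zygmund inequality. For the second, the theorem of Schatz and Wahlbin [8] bounds the maximum of the Galerkin error on a subdomain by $C|\log h|$ times the best maximum norm approximation error plus $C$ times the $L^2$ error, both taken on a larger subdomain. The $L^2$ error is at most $Ch^2\|f\|$ and, by duality, at most $Ch\|f\|_{L^1}$.

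**Lemma 4.1** *The controls $u^\mu,u_h^\mu$ are uniformly bounded in $L^p(\Omega)$ for each $p<\infty$, and $y^\mu,\tilde y$ are uniformly bounded in $C^{1,1-\varepsilon}(\overline\Omega)$. Moreover,*
$$\eta+Kh^2\le Ch^{2-\varepsilon},\qquad \nu\le o_h\le Ch.$$

*Proof* By (2.4), Lemma 2.1 and (4.1), $|(u_h^\mu,f)|\le C\|\mathcal G_hf\|_\infty\le C\|f\|_{L^{p'}}$, and similarly for $u^\mu$. The other assertions follow from (4.1) with large $p$, Sobolev embedding, and the inverse estimate $\|u_h^\mu\|_\infty\le Ch^{-2/p}\|u_h^\mu\|_{L^p}$. □

The same proof bounds $\eta$ for exact integration, which gives the order $1-\varepsilon$ quoted in Sect. 1.

**Corollary 4.2** *Let $0<\mu\le1$.*

(i) *For every rule, $\|u^\mu-u_h^\mu\|\le C\sqrt h$.*

(ii) *If the vertices are nodes, then $\|u^\mu-u_h^\mu\|\le C\big(h^{1-\varepsilon}+\sqrt{\mu h^{1/k}}\big)$. This holds for every closed rule if, at each corner of $\Omega$, at least one of the two outer normal derivatives of $\bar y$ is non-negative.*

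(iii) *If $\partial_n\bar y\ge0$ on $\partial\Omega$, then $\|u^\mu-u_h^\mu\|\le Ch^{1-\varepsilon}$ for every rule.*

*Proof* Part (i) follows from (3.3). For (ii) and (iii) it suffices to show $\nu\le Ch^{2-\varepsilon}$. If the vertices are nodes, then $y_h^\mu\le I_h\bar y$ and $\nu\le Ch^2$.

In the other cases let $x^*$ minimize $\tilde z=\bar y-\tilde y$ on $\overline\Omega$. If $x^*\in\partial\Omega$, then $\partial_n\bar y(x^*)=\partial_n\tilde z(x^*)\le0$ for each side through $x^*$. Under the hypothesis of (iii) it follows that $\nabla\tilde z(x^*)=0$. Under that of (ii), either $\nabla\tilde z(x^*)=0$, or $x^*$ lies on a side along which the derivative of $\tilde z$ vanishes at $x^*$. A closed rule has a node on every edge.

In all cases there is thus a node $x$ with $|x-x^*|\le h$ and $\nabla\tilde z(x^*)\cdot(x-x^*)=0$. Since $\tilde z(x)\ge-\eta$, Lemma 4.1 gives $\nu\le2\eta+Ch^{2-\varepsilon}$. □

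**Corollary 4.3** *Let $k=1$. For each small $h$ there is a rule with at most $C|\log h|^4$ nodes such that $\|u^\mu-u_h^\mu\|\le Ch^{1-\varepsilon}$ for all $0<\mu\le1$.*

*Proof* For every rule, the functions in (3.5) satisfy $h^2\le v_i\le C_*$ with a fixed $C_*$. By Lemma 3.1 with $S=\emptyset$, it suffices to find a rule containing the vertices such that $|E_T(v)|\le Ch^2|T|$ for all affine $v$ with $h^2\le v\le C_*$.

Let $b_1,b_2,b_3$ be the barycentric coordinates. Cut the triangle into polygons on which each $b_i+h^3$ stays in one interval $[2^{-j},2^{1-j}]$. As $\max_ib_i\ge1/3$, there are $O(|\log h|^2)$ polygons. For $v=\sum c_ib_i$ as above and small $h$ we have $v\le\sum c_i(b_i+h^3)\le2v$. So $v$ varies at most by a factor $4$ on each polygon. Taylor expansion about its maximum approximates $\log v$ there, within $h^2$, by a polynomial of degree $n\le C|\log h|$.

By Tchakaloff's theorem [11], each polygon carries a positive formula which is exact in degree $n$ and has at most $(n+1)(n+2)/2$ nodes. Add these formulas and symmetrize. Then form the convex combination with the trapezoidal rule, giving the latter the weight $h^3$. □

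## 5 Lower bounds

### 5.1 The example

Throughout this section

$$\Omega=(0,1)^2,\qquad\alpha=1,\qquad y_0=1,\qquad\bar y(x)=x_2. \tag{5.1}$$

Let $P$ denote averaging in $x_1$. It commutes with $\mathcal G$, preserves feasibility and, by Jensen's inequality, increases neither $J$ nor the barrier integral. By uniqueness, $u$ and all $u^\mu$ depend on $x_2$ only. With $e=u_h^\mu-Pu_h^\mu$ we therefore have

$$\|u^\mu-u_h^\mu\|\ge\|e\|,\qquad\|u-u_h^\mu\|\ge\|e\|. \tag{5.2}$$

The idea is as follows. On the side $x_2=0$, quadrature imposes a relation between the gap and the multiplier, and this relation depends on the height of the boundary cells. If $e$ were too small, neither quantity could vary enough to satisfy two different relations on neighbouring pieces of the side.

**Meshes.** Let $h=1/n$ now denote the grid spacing, and let $\ell$ be a multiple of $h$ with $h^{2/3}\le\ell\le2h^{1/3}$. The *blocks* are
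$$B_j=[j\ell,(j+1)\ell]\times[0,\ell],\qquad0\le j<\lfloor1/\ell\rfloor.$$
To the uniform grid of squares add the vertices $(ih,h/2)$ that lie in the interior of a block with odd $j$. Then triangulate:

- A square without a new vertex is cut by a diagonal.
- A square with two new vertices is cut into two rectangles of height $h/2$, and each rectangle is cut by a diagonal.
- In a square with one new vertex, this vertex is joined to the two opposite corners.

The resulting meshes $\mathcal T_{h,\ell}$ are conforming and quasi-uniform, with constants independent of $h$ and $\ell$.

**The rule in a column.** Apply the rule to the two triangles of a unit square, and let $\sigma$ be the resulting distribution of weight over the heights of the nodes. It is a probability measure on $[0,1]$ with at most $2m$ atoms. Its lowest atom $\vartheta$ is positive exactly when the rule is open. Define the composite measures $\sigma_j$ by
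$$\int q\,d\sigma_j=2^{-j}\sum_{i=0}^{2^j-1}\int q\big(2^{-j}(i+s)\big)\,d\sigma(s).$$
Put
$$S_0[q]=h\sum_{i=0}^{n-1}\int q\big(h(i+s)\big)\,d\sigma(s),$$
and define $S_1[q]$ by replacing $\sigma$ with $\sigma_1$ in the term $i=0$. For a function of $x_2$, the quadrature over a column of squares equals $hS_0$ if its bottom square has no new vertex, and $hS_1$ if it has two.

Fix a smooth $\psi\ge0$ with support in $(1/3,2/3)$ and integral one, and let $\psi_j(x_1)=\ell^{-1}\psi(x_1/\ell-j)$. Comparison with upper and lower Riemann sums shows, for $q\ge0$ and $i\in\{0,1\}$ the parity of $j$,

$$(1-Ch/\ell)\,S_i[q]\le Q_h[\psi_j(x_1)q(x_2)]\le(1+Ch/\ell)\,S_i[q]. \tag{5.3}$$

**The two relations.** The function $Y=\mathcal GPu_h^\mu$ depends on $x_2$ only, with $Y'(0)=0$ and $\|Y''\|\le C$. We split the discrete gap as
$$z_h=Z(x_2)+\xi(x),\qquad Z=x_2-Y+Y(0),\qquad\xi=-Y(0)-\mathcal Ge+(\tilde y-y_h^\mu).$$
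For small $h$,

$$|Z(x_2)-x_2|\le Cx_2^{3/2}\le x_2/8\qquad(0\le x_2\le\ell). \tag{5.4}$$

Let $\chi(x_2)=\chi_0(x_2/\ell)$, where $0\le\chi_0\le1$ is a fixed smooth function which equals one on $[0,1/2]$ and zero on $[1,\infty)$. Define
$$\Lambda=\langle\lambda_h^\mu,\chi\rangle,\qquad F_i(g)=S_i[\chi\,\beta(g+Z)]\qquad(g\in\mathbb R,\ i=0,1).$$
Here $\beta(t)=\infty$ for $t\le0$, and $0\cdot\infty=0$. The functions $F_i$ are non-increasing, and $\Lambda\le C$ by Lemma 2.1. We shall repeatedly use

$$h\sum_{i=1}^n\Big(\frac{\mu}{ih}\Big)^k\le C(\mu/\mu_h)^k. \tag{5.5}$$

**Lemma 5.1** *There are $\Lambda_0,c_0,h_0>0$, independent of the rule and of $\ell$, such that $|\Lambda-\Lambda_0|\le\Lambda_0/10$ for $h\le h_0$ and $\mu\le c_0\mu_h$. Moreover, $\lambda$ is supported on the side $x_2=0$.*

*Proof* The unconstrained minimizer is $u=y=1/2$, which is infeasible. Hence $\Lambda_0:=\|\lambda\|_{\mathcal M}>0$. Taking $f=1$ in the optimality conditions gives
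$$\Lambda_0=1-2\int_\Omega u,\qquad\|\lambda_h^\mu\|_{\mathcal M}=1-2\int_\Omega u_h^\mu.$$
By (2.3) and Corollary 4.2(i), $\|u-u_h^\mu\|\le C(\sqrt\mu+\sqrt h)$. So $\|\lambda_h^\mu\|_{\mathcal M}\to\Lambda_0$ as $h,\mu\to0$, uniformly in the rule.

The zero control is feasible, so $\|y''\|\le\|u\|\le1$. Together with $y'(0)=y'(1)=0$ this gives $|y'|\le1/2$. Thus $\bar y-y\ge x_2/2$, which locates the support of $\lambda$.

By Lemma 4.1 and interpolation, $u_h^\mu\to u$ in $L^3$, and hence $\tilde y\to y$ in $C^1$. For small $h$ and $\mu$ we get $\partial_2\tilde y\le3/4$. Since $\nu+\eta\le Ch$, it follows that $z_h\ge x_2/4-Ch$, which is at least $x_2/8$ for $x_2\ge\ell/2$. Now (5.5) yields
$$0\le\|\lambda_h^\mu\|_{\mathcal M}-\Lambda\le C(\mu/\mu_h)^k.$$
It remains to choose $c_0$ and $h_0$ small. □

All our lower bounds rest on the next lemma.

**Lemma 5.2** *There are $C_1,h_0>0$, independent of the rule, of $\ell$ and of $\mu\in(0,1]$, with the following property. Put*

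$$\rho=C_1\big(\ell^{-3/2}\|e\|+\ell^{-3}h^{2-\varepsilon}+h/\ell\big). \tag{5.6}$$

*Then for $h\le h_0$, $i\in\{0,1\}$ and $g\in\mathbb R$,*
$$F_i(g)<\Lambda-\rho\quad\Longrightarrow\quad F_{1-i}(g+\ell^3\rho)\le\Lambda+\rho.$$

*Proof* Write $\rho_0=\ell^{-3/2}\|e\|+\ell^{-3}h^{2-\varepsilon}$. There are at least $c/\ell$ non-overlapping groups of four consecutive blocks. So the union $W$ of one of these groups satisfies

$$\|e\|_{L^2(W)}+\|D^2\mathcal Ge\|_{L^2(W)}\le C\ell^{1/2}\|e\|. \tag{5.7}$$

*Step 1: $\xi$ is nearly affine on $W$.* By the Neumann condition, the even reflection of $\mathcal Ge$ across $x_2=0$ is in $H^2$. On the doubled rectangle, the Bramble–Hilbert lemma provides an affine function within $C\ell\|D^2\mathcal Ge\|_{L^2(W)}$ of it in the maximum norm. Passing to the even part, we may take this function independent of $x_2$. By (5.7) and Lemma 4.1 there is thus an affine $p(x_1)$ with

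$$|\xi-p|\le C\ell^3\rho_0\quad\text{on }W. \tag{5.8}$$

*Step 2: the multiplier is nearly equidistributed on $W$.* Let $B_j\subset W$, $\Phi=(\psi_j-1)\chi$ and $f=\Phi-\Delta\Phi$. Then $\partial_n\Phi=0$, so $\mathcal Gf=\Phi$. Since $\|f\|_\infty\le C\ell^{-3}$, (4.1) gives $\|\mathcal G_hf-\Phi\|_\infty\le C\rho_0$. By (2.4),
$$|\langle\lambda_h^\mu,\Phi\rangle|\le|(u_h^\mu,f)|+|(y_h^\mu-1,\Phi)|+C\rho_0.$$
The functions $\Phi$, $f$ and $e$ are orthogonal to all functions of $x_2$. Therefore
$$|(u_h^\mu,f)|=\big|\big(e,(1-\Delta)(\psi_j\chi)\big)\big|\le C\ell^{-2}\|e\|_{L^2(W)}\le C\rho_0,$$
$$|(y_h^\mu-1,\Phi)|=|(y_h^\mu-Y,\Phi)|\le C(\|e\|+\eta)\le C\rho_0.$$
This proves

$$\big|Q_h[\psi_j\chi\,\beta(Z+\xi)]-\Lambda\big|\le C\rho_0\qquad(B_j\subset W). \tag{5.9}$$

*Step 3: comparison.* Suppose $F_i(g)<\Lambda-\rho$. Choose blocks $B_{j-1},B_j,B_{j+1}\subset W$ such that the outer two have parity $i$. If $\xi>g$ held throughout an outer block, (5.3) and (5.9) would give
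$$\Lambda-C\rho_0\le(1+Ch/\ell)F_i(g)\le\Lambda-\rho+Ch/\ell.$$
This is impossible for large $C_1$. So each outer block contains a point with $\xi\le g$.

Since $p$ is affine, (5.8) implies $\xi\le g+\ell^3\rho$ on all of $B_j$, again for large $C_1$. Applying (5.3) and (5.9) to $B_j$, we find
$$(1-Ch/\ell)\,F_{1-i}(g+\ell^3\rho)\le\Lambda+C\rho_0 .$$
As $\Lambda\le C$ and $h/\ell\le h^{1/3}$, the assertion follows. □

### 5.2 Fixed rules

For $h^2\le\theta\le h$ let $\ell(\theta)$ be the smallest multiple of $h$ with $\ell^3\ge\theta$. It lies in the admissible range, and $\ell(\theta)^3\le8\theta$.

**Theorem 5.3** *Consider the data (5.1), and fix $k\ge1$, $\varepsilon\in(0,1)$ and a rule. There are $c,h_0>0$ such that the following holds for $h\le h_0$ and $0<\mu\le c\mu_h$.*

(i) *If the rule is open, then on the mesh $\mathcal T_{h,\ell(h)}$*
$$c\sqrt h\le\|u^\mu-u_h^\mu\|\le C\sqrt h.$$

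(ii) *If the rule is closed and $\theta:=\mu h^{1/k}\ge h^{2-\varepsilon}$, then on the mesh $\mathcal T_{h,\ell(\theta)}$*
$$c\sqrt{\mu h^{1/k}}\le\|u^\mu-u_h^\mu\|\le C\sqrt{\mu h^{1/k}}.$$

*The lower bounds also hold for $\|u-u_h^\mu\|$.*

*Proof* The upper bounds follow from Corollary 4.2. Its corner condition holds because $\partial_1\bar y=0$.

We use Lemma 5.2 with $\varepsilon/2$ in place of $\varepsilon$. In both cases the last two terms of (5.6) then tend to zero with $h$. By (5.2) it suffices to bound $\rho$ below by a positive constant. We may assume $\rho\le\Lambda_0/20$, and we take $c\le c_0$, so that Lemma 5.1 applies.

(i) Let $g=-\frac34\vartheta h$. The heights used by $S_0$ are at least $\vartheta h$, and at these heights $g+Z\ge x_2/8$ by (5.4). Hence (5.5) gives
$$F_0(g)\le C(\mu/\mu_h)^k<\Lambda-\rho$$
if $c$ is small. By Lemma 5.2, $F_1(g+\ell^3\rho)$ is finite. But $S_1$ uses the height $\vartheta h/2$, where $Z\le\frac9{16}\vartheta h$. Therefore $\ell^3\rho>\frac3{16}\vartheta h$, and $\rho\ge3\vartheta/128$.

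(ii) Now $\kappa=\sigma(\{0\})>0$. The height $0$ has weight $\kappa h$ in $S_0$ and weight $\kappa h/2$ in $S_1$. All other heights are at least a fixed multiple of $h$. For $g>0$, (5.4) and (5.5) give
$$F_0(g)\ge\kappa(\theta/g)^k,\qquad F_1(g)\le\frac\kappa2(\theta/g)^k+C(\mu/\mu_h)^k.$$
Choose $g$, a fixed multiple of $\theta$, such that $\kappa(\theta/g)^k=\frac32\Lambda_0$. For small $c$ we have $F_1(g)\le\frac45\Lambda_0<\Lambda-\rho$. Lemma 5.2 and $\ell^3\le8\theta$ then yield
$$\tfrac32\Lambda_0(1+C\rho)^{-k}\le F_0(g+\ell^3\rho)\le\Lambda+\rho\le\tfrac65\Lambda_0 .$$
This bounds $\rho$ from below. □

For the trapezoidal rule the discrete states in this example are feasible, because $\bar y\in V_h$. All hypotheses of (1.3) are then met, and part (ii) shows that its additional term cannot be dropped.

### 5.3 Rules with many nodes

The rule may now depend on $h$, and $k=1$. The difference between $F_0$ and $F_1$ is governed by the rational function
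$$D(t)=\int\frac{d(\sigma-\sigma_1)(s)}{t+s}.$$

**Lemma 5.4** *There is an absolute constant $C_2$ with the following property. If $\sigma$ is a probability measure on $[0,1]$ with at most $N$ atoms and $\tau=\exp(-C_2\sqrt N)$, then $|D(t)|\ge\tau$ for some $t\in[\tau,1/\tau]$.*

*Proof* Let $r=\exp(-\sqrt N)$ and $A=\max_{t\ge r}|D(t)|$. For complex $t$ at distance $\delta$ from $[-1,0]$ we have $|D(t)|\le\min\{2/\delta,1/\delta^2\}$. In particular $|D|\le3/r$ on the sector $|\arg(t-r)|\le3\pi/4$. The three lines theorem in the variable $\log(t-r)$ gives
$$|D(r+\mathrm iv)|\le\min\{b,v^{-2}\}\quad(v\in\mathbb R),\qquad b=A^{1/3}(3/r)^{2/3}.$$
Let $H$ be holomorphic and bounded by one on $\operatorname{Re}s\ge-r$. By the residue theorem,

$$\Big|\int H\,d(\sigma-\sigma_1)\Big|=\Big|\frac1{2\pi}\int_{\mathbb R}H(-r-\mathrm iv)\,D(r+\mathrm iv)\,dv\Big|\le\sqrt b. \tag{5.10}$$

The functions $H(2^{-j}(i+\cdot))$, $0\le i<2^j$, belong to the same class. Hence $|\int H\,d(\sigma_j-\sigma_{j+1})|\le\sqrt b$ for every $j\ge0$.

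We apply this to
$$H(s)=\prod_i\Big(\frac{s-s_i}{s+s_i+2r}\Big)^2,$$
where the $s_i$ are the atoms of $\sigma$. Then $\int H\,d\sigma=0$. The identity $\int_0^\infty\log\big|\frac{x-1}{x+1}\big|\frac{dx}x=-\frac{\pi^2}2$ shows that
$$\int_0^1\log H(s)\,\frac{ds}{s+r}\ge-\pi^2N.$$
With $L=\log(1+1/r)\ge\sqrt N$, Jensen's inequality yields
$$\int_0^1H\,ds\ge r\int_0^1H\,\frac{ds}{s+r}\ge rL\exp(-\pi^2N/L)\ge r^{11}.$$

Cauchy's estimate gives $|H'|\le1/r$ on $[0,1]$, so $|\int H\,d\sigma_j-\int_0^1H\,ds|\le2^{-j}/r$. This is at most $r^{11}/2$ for some $j\le20\sqrt N$. Telescoping, we obtain $20\sqrt N\sqrt b\ge r^{11}/2$, and thus $A\ge\exp(-C_2\sqrt N)$ with an absolute $C_2\ge1$. Since $|D(t)|\le t^{-2}$ for $t>0$, the maximum $A$ is attained in $[r,A^{-1/2}]$. □

**Theorem 5.5** *Consider the data (5.1) with $k=1$ on the mesh $\mathcal T_{h,\ell(h)}$. There are absolute constants $c,C,h_0>0$ such that, for $h\le h_0$ and every rule with $m\le c|\log h|^2$ nodes,*
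$$\sup_{0<\mu\le1}\|u^\mu-u_h^\mu\|\ge c\,\frac{\sqrt h}{|\log h|}\exp(-C\sqrt m).$$
*In particular, a bound $O(h^{1/2+\gamma})$ with $\gamma>0$ which is uniform in $\mu$ requires $m\ge c_\gamma|\log h|^2$ for small $h$.*

*Proof* Take $\tau$ and $t$ from Lemma 5.4 with $N=2m$. If $c$ is small, then $\tau\ge h^{1/8}$. Put $g=th$. Summing over the rows of the mesh and using (5.4), we find for $i=0,1$
$$c\mu|\log h|\le F_i(g)\le\mu\big(\tau^{-1}+C|\log h|\big).$$
For the lower bound we have used the rows with $h^{7/8}\le x_2\le\ell/2$.

Let $\mu_-=c_1\tau/|\log h|$ with $c_1$ small. For $\mu=\mu_-$, Lemma 5.1 shows that both $F_i(g)$ are less than $\Lambda$. For $\mu=1$ both exceed $\Lambda$, because $\Lambda\le C$. By continuity there is $\mu\in[\mu_-,1]$ with
$$\Lambda=\tfrac12\big(F_0(g)+F_1(g)\big).$$

For this $\mu$, (5.4) gives
$$F_0(g)-F_1(g)=\mu\int\frac{d(\sigma-\sigma_1)(s)}{t+Z(hs)/h}=\mu\big(D(t)+O(h^{1/2}\tau^{-2})\big).$$
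Since $h^{1/2}\tau^{-2}\le h^{1/8}\tau$, the difference has modulus at least $\mu\tau/2$. So for one $i$,
$$F_i(g)\le\Lambda-\mu\tau/4,\qquad\Lambda+\mu\tau/4\le F_{1-i}(g)\le2\Lambda.$$

Use Lemma 5.2 with $\varepsilon=1/3$. Either $\rho\ge\mu\tau/4$, or
$$\Lambda+\rho\ge F_{1-i}(g+\ell^3\rho)\ge\Big(1-\frac{\ell^3\rho}{g}\Big)F_{1-i}(g)\ge\Lambda+\frac{\mu\tau}4-\frac{16\Lambda\rho}{\tau}.$$
In both cases $\rho\ge c\mu\tau^2\ge c\tau^3/|\log h|$. The last two terms in (5.6) are $O(h^{2/3})$, whereas $\tau^3\ge h^{3/8}$. Hence $\|e\|\ge c\sqrt h\,\tau^3/|\log h|$ for small $h$, and (5.2) completes the proof. □

## 6 Parameter adjustment

The coupling proposed in [4] for distributed control in two dimensions is $\mu\sim h^2$. By (2.3) and Corollary 4.2, it gives the overall error $O(h^{1-\varepsilon})$ on the square if the vertices are nodes. It does so for every rule if $\partial_n\bar y\ge0$, in particular for constant bounds. Without this sign condition, an open rule can lose half an order, and for the logarithmic barrier no other coupling recovers it.

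**Corollary 6.1** *Consider the data (5.1), $k=1$, a fixed open rule and the meshes $\mathcal T_{h,\ell(h)}$. For small $h$,*
$$c\sqrt h\le\inf_{0<\mu\le1}\|u-u_h^\mu\|\le C\sqrt h,$$
*and the upper bound holds for every $\mu\le h$.*

*Proof* The upper bound follows from (2.3) and Corollary 4.2(i). For $\mu\le c/|\log h|$ the lower bound is Theorem 5.3(i).

For larger $\mu$, fix $0\le\Phi\in C_c^\infty(\Omega)$ with $\Phi\not\equiv0$. Then $\langle\lambda,\Phi\rangle=0$ by Lemma 5.1, while $z_h\le C$ gives $\langle\lambda_h^\mu,\Phi\rangle\ge c\mu$. Subtracting the optimality conditions for $u$ and $u_h^\mu$ with $f=\Phi-\Delta\Phi$, we obtain
$$c\mu\le\langle\lambda_h^\mu-\lambda,\Phi\rangle\le C\big(\|u-u_h^\mu\|+h\big).$$
So the error is at least $c/|\log h|$ in this range. □

In this example, reducing $\mu$ below $h$ brings no gain in order with any fixed open rule. On the same meshes, the trapezoidal rule with $\mu\sim h^2$ is almost first order accurate.

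Our lower bounds use the meshes $\mathcal T_{h,\ell}$ and the same rule on every element. We make no claim for exactly uniform meshes or for rules adapted to individual elements. For the logarithmic barrier, Theorem 5.5 and Corollary 4.3 place the number of nodes needed for the $\mu$-uniform order $1-\varepsilon$, $\varepsilon<1/2$, between $c|\log h|^2$ and $C|\log h|^4$. The exact power remains open.

## References

1. Casas, E., Mateos, M., Vexler, B.: New regularity results and improved error estimates for optimal control problems with state constraints. ESAIM Control Optim. Calc. Var. **20**, 803–822 (2014)
2. Deckelnick, K., Hinze, M.: Convergence of a finite element approximation to a state constrained elliptic control problem. SIAM J. Numer. Anal. **45**, 1937–1953 (2007)
3. Hansbo, P., Larson, M.G.: A barrier-regularized symmetric Nitsche method for the Signorini problem. arXiv:2608.30470 (2026)
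4. Hinze, M., Schiela, A.: Discretization of interior point methods for state constrained elliptic optimal control problems: optimal error estimates and parameter adjustment. Comput. Optim. Appl. **48**, 581–600 (2011)
5. Moser, J.: On Harnack's theorem for elliptic differential equations. Commun. Pure Appl. Math. **14**, 577–591 (1961)
6. Neuenhofen, M.P., Kerrigan, E.C.: An integral penalty-barrier direct transcription method for optimal control. arXiv:2009.06217 (2020)
7. Newman, D.J.: Rational approximation to $|x|$. Mich. Math. J. **11**, 11–14 (1964)
8. Schatz, A.H., Wahlbin, L.B.: Interior maximum norm estimates for finite element methods. Math. Comput. **31**, 414–442 (1977)
9. Schiela, A.: Barrier methods for optimal control problems with state constraints. SIAM J. Optim. **20**, 1002–1031 (2009)
10. Schwab, C.: Variable order composite quadrature of singular and nearly singular integrals. Computing **53**, 173–194 (1994)
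11. Tchakaloff, V.: Formules de cubatures mécaniques à coefficients non négatifs. Bull. Sci. Math. **81**, 123–134 (1957)
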